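# A short proof for the constrained inverse min–max spanning tree problems under the weighted Hamming distance

Claude

*Autonomous unpublished manuscript*

**Abstract** Liu and Wang showed that three inverse min–max spanning tree problems under the weighted Hamming distance, one of bottleneck type and two of mixed type, are solvable in strongly polynomial time. We derive all three results from one connectivity test, which decides whether it is enough to modify a given set of edges. The only result quoted in the proof is a standard minimum cut algorithm. For a connected simple graph with $n$ nodes, $m$ edges and nonnegative weights, the proof gives the running times $O(m\log m)$, $O(n^4\log m)$ and $O(n^4)$.

**Keywords** Min–max spanning tree · Inverse problems · Hamming distance · Minimum cut · Strongly polynomial algorithms

## 1 Introduction

Let $G=(V,E)$ be a connected simple graph with $n\ge 3$ nodes and $m$ edges. Under a vector $d$ of edge costs, a spanning tree is *min–max* if no other spanning tree has a smaller maximum edge cost.

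In the inverse problem a spanning tree $T^0$ is prescribed. Each edge $e$ has a real cost $c_e$, a weight $w_e\ge0$ and modification bounds $l_e,u_e\ge0$. We call a new cost vector $d$ *feasible* if

(a) $T^0$ is min–max under $d$;

(b) $c_e-l_e\le d_e\le c_e+u_e$ for all $e\in E$.

Write $D(d)=\{e\in E\mid d_e\ne c_e\}$. For $X\subseteq E$, let $w^s(X)$ and $w^b(X)$ be the sum and the maximum of the weights in $X$, both being $0$ if $X$ is empty. The sum-type and bottleneck-type weighted Hamming distances from $c$ to $d$ are $w^s(D(d))$ and $w^b(D(d))$. Given $M>0$, the three problems are

$$\min\{w^b(D(d))\mid d\text{ feasible}\},\tag{1}$$

$$\min\{w^b(D(d))\mid d\text{ feasible},\ w^s(D(d))\le M\},\tag{2}$$

$$\min\{w^s(D(d))\mid d\text{ feasible},\ w^b(D(d))\le M\}.\tag{3}$$

To solve a problem means to return an optimal vector or to report correctly that no vector meets the constraints.

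Liu and Wang [1], who number these problems (1), (9) and (10), gave strongly polynomial algorithms for all three. Their Theorem 4.1 solves (2) in $O(n^4\log m)$ time, using the algorithm of Liu and Yao [2] for the sum-type distance. Later work treats the partial inverse problem, in which a forest is prescribed. For it, Dong et al. [3] obtained $O(m\log m)$ time under the bottleneck-type distance, and Dong et al. [4] recently obtained $O(n^4)$ time under the sum-type distance. Our contribution is a simpler proof of the results of [1].

The proofs in [1, 4] first reshape an optimal vector by exchange arguments, until the maximum cost on the prescribed edges lies in a short list. They then solve, case by case, a restricted problem in which that maximum is fixed. In [1] there is also an auxiliary bottleneck cut problem with its own algorithm. We instead keep only the *set* of edges that a feasible vector modifies, and build a new feasible vector directly from that set (Lemma 2.1). This one step replaces the exchange arguments, the restricted problems and the bottleneck cut problem. It also makes the appeal to [2] unnecessary.

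Several ingredients are borrowed. Certifying a min–max tree by a cut is an instance of the bottleneck duality of Edmonds and Fulkerson [5]. The shape of the output vectors, the use of one minimum cut per cost level with a penalty on forbidden edges, and bisection over the weights all occur in [1, 2]. Bérczi et al. [6] test a weight threshold for linear objectives by pushing the permitted costs to their bounds. As far as we recall, the test in Lemma 2.1 corresponds to the criterion of Kasperski and Zieliński [7] for possible optimality under interval costs. None of these results is assumed below.

Section 2 proves the connectivity test. Section 3 applies it to (1), and Sect. 4, which is independent of Sect. 3, applies it to (2) and (3). Section 5 records two by-products.

Throughout, a *cut* is the set of all edges of $G$ between $S$ and $V\setminus S$, for some $\emptyset\ne S\subsetneq V$. Like the earlier algorithms, ours calls a minimum cut routine. We use the result of Stoer and Wagner [8]: *for nonnegative edge capacities, a cut of least total capacity can be found in strongly polynomial time $O(nm+n^2\log n)$.* Here this is $O(n^3)$.

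## 2 Preliminary results

For a real number $p$ and a cut $C$, let $d^{p,C}$ be the vector that equals $p$ on

$$K(p,C)=\{e\in T^0\mid c_e>p\}\cup\{e\in C\mid c_e<p\}$$

and equals $c$ elsewhere. Thus $D(d^{p,C})=K(p,C)$.

Suppose that only the edges of a set $X\subseteq E$ may be modified. The cost of $e$ then ranges over

$$[a^X_e,b^X_e]=\begin{cases}[c_e-l_e,\ c_e+u_e],& e\in X,\\ [c_e,\ c_e],& e\notin X.\end{cases}$$

Define

$$p(X)=\max_{e\in T^0}a^X_e,\qquad G_X=\bigl(V,\{e\in E\mid b^X_e<p(X)\}\bigr).$$

Whatever $X$ is, $p(X)$ belongs to the set

$$P=\{c_e\mid e\in T^0\}\cup\{c_e-l_e\mid e\in T^0\},$$

which has fewer than $2n$ elements.

**Lemma 2.1**

(i) *$T^0$ is min–max under every vector $d^{p,C}$.*

(ii) *A feasible vector $d$ with $D(d)\subseteq X$ exists if and only if $G_X$ is disconnected. In that case $d^{p(X),C}$ is such a vector, where $C$ is the cut formed by the edges of $G$ leaving a component of $G_X$.*

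*Proof* (i) We have $d^{p,C}\le p$ on $T^0$ and $d^{p,C}\ge p$ on $C$, and every spanning tree meets $C$.

(ii) Write $p=p(X)$. A vector $d$ satisfies (b) and $D(d)\subseteq X$ exactly when $a^X\le d\le b^X$. For such a vector, every edge $e$ of $G_X$ has

$$d_e\le b^X_e<p\le\max_{g\in T^0}d_g .$$

So if $d$ also satisfies (a), then $G_X$ contains no spanning tree and is disconnected.

Conversely, let $G_X$ be disconnected and let $C$ be as stated. An edge $e\in T^0$ with $c_e>p$ has $a^X_e\le p<c_e$. An edge $e\in C$ with $c_e<p$ has $c_e<p\le b^X_e$, because it is not in $G_X$. Hence $a^X\le d^{p,C}\le b^X$, and (a) holds by (i). □

Bottleneck objectives are handled by the usual bisection. For $\lambda\ge0$, put $X_\lambda=\{e\in E\mid w_e\le\lambda\}$. Then $w^b(D(d))\le\lambda$ if and only if $D(d)\subseteq X_\lambda$.

**Lemma 2.2** *Let $\mathcal F$ be a set of cost vectors. Suppose that a routine, given $\lambda\ge0$, returns some $d\in\mathcal F$ with $D(d)\subseteq X_\lambda$ or reports that there is none. Then $\min\{w^b(D(d))\mid d\in\mathcal F\}$ can be solved with $O(\log m)$ calls and $O(m\log m)$ further time.*

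*Proof* The objective takes its values in $\Lambda=\{0\}\cup\{w_e\mid e\in E\}$, and $X_\lambda$ grows with $\lambda$. Sort $\Lambda$ and bisect for the least $\lambda\in\Lambda$ at which the routine returns a vector. That vector is optimal. If there is no such $\lambda$, then $\mathcal F$ is empty. □

## 3 Problem under the weighted bottleneck-type Hamming distance

**Theorem 3.1** *Problem (1) can be solved in $O(m\log m)$ time.*

*Proof* Let $\mathcal F$ be the set of feasible vectors. Lemma 2.1(ii) with $X=X_\lambda$ supplies the routine required in Lemma 2.2. Each call builds $G_X$ and searches one component, which takes $O(m)$ time. □

## 4 Two mixed type problems

Fix $\lambda\ge0$ and call a vector $d$ *admissible* if it is feasible and $D(d)\subseteq X_\lambda$. Both mixed problems reduce to

$$\min\{w^s(D(d))\mid d\text{ admissible}\}.\tag{4}$$

Let $W=w^s(E)$, and define the price of moving the cost of $e$ to $p$ by

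$$\pi_p(e)=\begin{cases}w_e,&\text{if } w_e\le\lambda\text{ and }c_e-l_e\le p\le c_e+u_e,\\ W+1,&\text{otherwise.}\end{cases}$$

The total price of the edges in $K(p,C)$ is

$$f(p,C)=\sum_{e\in T^0,\ c_e>p}\pi_p(e)+\sum_{e\in C,\ c_e<p}\pi_p(e).\tag{5}$$

**Algorithm 1**

*Step 1* For each $p\in P$, give the edge $e$ capacity $\pi_p(e)$ if $c_e<p$ and capacity $0$ otherwise, and find a minimum cut $C_p$ of $G$.

*Step 2* Choose $p\in P$ with the least $f(p,C_p)$. If this value exceeds $W$, report that no vector is admissible. Otherwise return $d^{p,C_p}$.

**Theorem 4.1** *Algorithm 1 solves problem (4) in $O(n^4)$ time.*

*Proof* Let $d$ be admissible. Lemma 2.1(ii) with $X=D(d)$ gives a feasible vector $d^{p,C}$ with $p\in P$ and $K(p,C)\subseteq D(d)$. This vector is admissible, and its objective value is at most that of $d$. So it suffices to search among the vectors $d^{p,C}$ with $p\in P$.

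By Lemma 2.1(i), $d^{p,C}$ is admissible exactly when no edge of $K(p,C)$ has price $W+1$, that is, when $f(p,C)\le W$. Its objective value is then $f(p,C)$.

In (5), the first sum does not depend on $C$, and the second is the capacity of $C$. Hence the algorithm minimizes $f$ over all $p\in P$ and all cuts, and its answer is correct. It computes fewer than $2n$ minimum cuts, each in $O(n^3)$ time. □

**Theorem 4.2** *Problem (2) can be solved in $O(n^4\log m)$ time, and problem (3) in $O(n^4)$ time.*

*Proof* Problem (3) is (4) with $\lambda=M$. For (2), let $\mathcal F$ be the set of feasible vectors $d$ with $w^s(D(d))\le M$. Some $d\in\mathcal F$ has $D(d)\subseteq X_\lambda$ exactly when Algorithm 1 returns a vector of objective value at most $M$, and the returned vector is then such a $d$. Apply Lemma 2.2. □

Outside the minimum cut routine, the data are only added, subtracted and compared, and all numbers formed have size polynomial in the input. The three algorithms are therefore strongly polynomial.

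## 5 Concluding remarks

Theorems 3.1 and 4.2 establish the results of [1] for all three problems. We close with two by-products, neither of which is needed above.

First, the factor $\log m$ for problem (2) can be removed. List $\Lambda$ as $\lambda_0<\dots<\lambda_k$, where $k\le m$. Say that a pair $(p,j)$ with $p\in P$ *succeeds* if $\min_C f(p,C)\le\min\{M,W\}$ for $\lambda=\lambda_j$. One minimum cut decides this, and success persists when $j$ increases. By the proof of Theorem 4.1, the optimal value of (2) is $\lambda_{j^*}$, where $j^*$ is the least index in a successful pair. If no pair succeeds, then (2) has no solution, and we put $j^*=k+1$.

Start with $j=k+1$ and make two passes through $P$, the first with step $s=n$ and the second with step $s=1$. At each $p$, replace $j$ by $j-s$ for as long as $j\ge s$ and $(p,j-s)$ succeeds. We always have $j\ge j^*$. If $j^*\le k$, each pass visits a value $p$ for which $(p,j^*)$ succeeds, and so ends with $j<j^*+s$. Thus $j=j^*$ at the end, and the last successful test, if any, gives an optimal vector. The first pass has at most $(m+1)/n\le n$ successful tests, and the second has fewer than $n$. Each pass has at most $|P|<2n$ failed tests. So (2) is solved with fewer than $6n$ minimum cuts, in $O(n^4)$ time.

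Second, a nonempty forest $F$ lies in a min–max spanning tree exactly when no spanning tree has a smaller maximum cost than $F$. Necessity is immediate, and for sufficiency one completes $F$ with edges of a min–max tree. Our proofs use (a) only in this form. They therefore apply with $F$ in place of $T^0$, and solve the partial inverse versions of (1)–(3) within the same time bounds. This includes the sum-type result of [4], which is the case $\lambda=W$ of Theorem 4.1.

## References

1. Liu, L., Wang, Q.: Constrained inverse min–max spanning tree problems under the weighted Hamming distance. J. Glob. Optim. **43**, 83–95 (2009)
2. Liu, L., Yao, E.: Inverse min–max spanning tree problem under the weighted sum-type Hamming distance. Theor. Comput. Sci. **396**, 28–34 (2008)
3. Dong, Q., Li, X., Yang, Y.: Partial inverse min–max spanning tree problem under the weighted bottleneck Hamming distance. J. Comb. Optim. **46**, 27 (2023)
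4. Dong, Q., Li, X., Kong, X.: Combinatorial algorithms for partial inverse min-max spanning tree problem under the weighted sum Hamming distance. arXiv:2611.00094 (2026)
5. Edmonds, J., Fulkerson, D.R.: Bottleneck extrema. J. Comb. Theory **8**, 299–306 (1970)
6. Bérczi, K., Mendoza-Cadena, L.M., Varga, K.: Newton-type algorithms for inverse optimization I: weighted bottleneck Hamming distance and $\ell_\infty$-norm objectives. arXiv:2302.13411 (2023)
7. Kasperski, A., Zieliński, P.: Possibilistic bottleneck combinatorial optimization problems with ill-known weights. Int. J. Approx. Reason. **52**, 1298–1311 (2011)
8. Stoer, M., Wagner, F.: A simple min-cut algorithm. J. ACM **44**, 585–591 (1997)
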